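# THE REGRET OF ATTENTION: HEADS MUST EXCEED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent sequence layers can be ranked by their *in-context regret*. Against the best linear map in hindsight, the delta rule pays $O(\sqrt T)$ and the mesa layer pays $O(d\log T)$. Softmax attention keeps every token and is placed above both, yet it has no regret bound of its own. We determine its regret. Consider a layer of $H$ softmax heads on unit keys in $\mathbb R^d$, with arbitrary continuous position-free scores and arbitrary real output gates, all tuned to the horizon. The best worst-case regret of such a layer against linear maps is $\Theta(T)$ if $H<d$, and $\tilde\Theta(T^{(d-1)/(d+1)})$ for every fixed $H\ge d$. Attention therefore needs $d$ heads to be a no-regret learner, and it then pays a nonparametric rate for a parametric problem. The threshold is topological: on any compact key space, sublinear regret against Lipschitz maps is possible exactly when $H$ exceeds the covering dimension. Both lower bounds follow from one principle: low regret forces any two keys to influence each other equally.

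## 1 INTRODUCTION

How good an online learner is the layer that recurrent architectures are meant to replace? The paper *In-Context Regret* (Anonymous, 2027) scores a sequence layer by how well it predicts each value from its key and the earlier pairs. It gives rates for linear attention, DeltaNet and the mesa layer, and proposes that a larger state buys a larger comparator class. Softmax attention sits at the top of that hierarchy. Its entry in the regret table, however, is the word "nonparametric", and the authors note that they claim no regret bound for it.

We ask: **what belongs in that entry?** The answer reverses the expected order (Table 1).

- **Low regret forces reciprocity** (§3.1). A token at $z$ must affect a query at $x$ as much as a token at $x$ affects a query at $z$. Otherwise, rotating values extract regret at a constant rate.
- **Fewer than $d$ heads give linear regret** (§3.2). Reciprocal heads cover the key space by small regions, with at most $H$ regions over each point. On the sphere this requires $H\ge d$, whatever the width, temperature or gates.
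- **More heads leave the rate nonparametric** (§3.3). A reciprocal attention layer that fits linear functions must also fit rapidly oscillating ones, so it fits noise.
- **Exactly $d$ heads attain that rate** (§4), up to logarithms. The construction assigns one head to each color of a triangulation.

**Table 1: Worst-case regret against linear maps**, for unit keys in $\mathbb R^d$ and scalar values. The first three rows are from Anonymous (2027). The last two are optimized over all scores and gates, with $d$ and $H$ fixed.

| Layer | State | Regret |
|---|---|---|
| Linear attention, clipped | fixed | $\Theta(T)$ |
| DeltaNet | fixed | $O(\sqrt T)$ |
| Mesa layer | fixed | $O(d\log T)$ |
| **Softmax attention, $H<d$** | whole prefix | $\Theta(T)$ |
| **Softmax attention, $H\ge d$** | whole prefix | $\tilde\Theta(T^{(d-1)/(d+1)})$ |

## 2 ATTENTION AS ONLINE LEARNING

**Setting.** Keys $k_t$ lie in a compact metric space $X$, and values $v_t$ lie in the unit ball of $\mathbb R^{d_v}$. A layer predicts $\hat v_t$ from $k_t$ and the earlier pairs. For $T\ge3$, its worst-case regret against a class $\mathcal F$ is
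$$R_T(\mathcal F)=\sup_{(k_t,v_t)_{t\le T}}\ \sup_{f\in\mathcal F}\ \sum_{t=1}^T\big(\|\hat v_t-v_t\|^2-\|f(k_t)-v_t\|^2\big).$$

**Definition 2.1 (Attention layer).** *An $H$-head layer consists of continuous scores $\lambda_h:X\times X\to\mathbb R$ and arbitrary gates $g_h:X\to\mathbb R$. It predicts $\hat v_1=0$ and*
$$\hat v_t=\sum_{h=1}^H g_h(k_t)\,\frac{\sum_{s<t}e^{\lambda_h(k_t,k_s)}\,v_s}{\sum_{s<t}e^{\lambda_h(k_t,k_s)}}.$$
*We write $V_T(H,\mathcal F)$ for the infimum of $R_T(\mathcal F)$ over all $H$-head layers.*

The scores may come from query and key networks of any size. The gates may be negative or very large, so differences of nearly equal heads are allowed.

**Comparator classes.** The *linear* class $\mathcal W_{\rm lin}=\{x\mapsto Wx:\|W\|_F\le1\}$ is always taken on the unit sphere of $\mathbb R^d$, with $d\ge2$. The *Lipschitz* class $\mathcal F_{\rm Lip}$ consists of the 1-Lipschitz maps from $X$ to the unit ball. Below, $\mathcal F$ is either one.

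The *covering dimension* $\dim X$ is the least $r$ such that $X$ has finite open covers by sets of arbitrarily small diameter, with each point in at most $r+1$ sets. The unit sphere has dimension $d-1$.

For the usual layer, failure appears at ordinary sizes.

**Proposition 2.2 (Dot-product attention).** *Let $H=1$, $g_1=1$ and $\lambda_1(x,z)=\langle x,z\rangle/\tau$. For every $d\ge33$, every $\tau>0$ and every even $T$, we have $R_T(\mathcal W_{\rm lin})\ge T/6$.*

**Remark 2.3 (Scope).** We prove the lower bounds for scalar values. They extend to vector values and matrix-valued gates, hence to value and output projections, by placing all values on one coordinate axis. Definition 2.1 describes one mixing layer. It does not include positional encodings, sinks, key-dependent write gates or a subsequent nonlinear network.

## 3 RECIPROCITY AND THE HEAD–REGRET TRADEOFF

Proofs are in Appendix A. Unsubscripted $c,C$ denote positive absolute constants.

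### 3.1 WHAT LOW REGRET FORCES

The *profile* of head $h$ at query $x$ is the function
$$\psi_{x,h}(z)=\exp\big(\lambda_h(x,z)-\max_{z'}\lambda_h(x,z')\big).$$
Fix a set $S$ of $N$ keys with masses $\mu=(\mu_z)_{z\in S}$, and write $\langle\psi,\mu\rangle=\sum_{z\in S}\psi(z)\mu_z$. Define
$$B_\mu(x,z)=\sum_h g_h(x)\frac{\psi_{x,h}(z)}{\langle\psi_{x,h},\mu\rangle},\qquad A_\mu(x,z)=B_\mu(x,z)\,\mu_z .$$
When $\mu$ counts the past keys, $B_\mu(x,z)$ is the *influence* of one past token at $z$ on the prediction at $x$. Rescaling $\mu$, or any profile, leaves $A_\mu$ unchanged.

Influence is rarely symmetric. Suppose that one head gives weight $1$ to an identical key and weight $\kappa$ to the only other key. The two influences are then $\kappa/(\mu_x+\kappa\mu_z)$ and $\kappa/(\mu_z+\kappa\mu_x)$. They agree for all masses only if $\kappa\in\{0,1\}$.

To state the general constraint, put
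$$\gamma_\mu(u,w)=\frac1N\sum_{x\in S}\mu_x\,u(x)\,\big[(A_\mu w)(x)-w(x)\big],\qquad \mathcal M_r=[1-r,1+r]^S .$$
The size of the layer enters only through
$$L=\big\lceil\min\{3H\log_2T,\ \log_2(3G+T)\}\big\rceil,\qquad G=\sup_x\sum_h|g_h(x)|\in[0,\infty].$$

**Proposition 3.1 (Reciprocity).** *Suppose $R_T(\mathcal F)\le R$ with $1\le R\le T$, and $L^5N\le10^{-6}T$. Let $\eta=\sqrt{R/T}+\sqrt{L^5N/T}$. For all $\mu\in\mathcal M_{1/4}$, all $u,w:S\to[-1,1]$ and all $f\in\mathcal F$:*

*(a) $|\gamma_\mu(u,w)|\le C$;*

*(b) $|\gamma_\mu(u,w)-\gamma_\mu(w,u)|\le C\eta$;*

*(c) $|\gamma_\mu(u,f)|\le C\eta$;*

*(d) if $\mu\in\mathcal M_{1/8}$, then $|\gamma_\mu(fu,w)-\gamma_\mu(u,fw)|\le CL\eta$.*

Part (b) says that influence is nearly symmetric. Part (c) says that comparators are nearly reproduced. Least squares has both properties. Part (d) is special to softmax. When $\eta=0$ it reads $(f(x)-f(z))B_\mu(x,z)=0$: two keys that a comparator distinguishes cannot share data.

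### 3.2 THE THRESHOLD: TOO FEW HEADS

**Theorem 3.2 (Linear regret).**

*(a) For every $H$ there is $c_H>0$ such that $V_T(H,\mathcal W_{\rm lin})\ge c_HT$ for all $d>H$ and all $T$.*

*(b) If $\dim X\ge H$, there is $c_{H,X}>0$ such that $V_T(H,\mathcal F_{\rm Lip})\ge c_{H,X}T$ for all $T$.*

The influence $B_\mu(x,z)$ is a rational function of $\mu$ whose poles identify profiles of $x$. Symmetry forces $z$ to have the same poles. Keys that interact must therefore share a profile, and each key has only $H$ profiles to share. The shared profiles define an open cover by small sets with at most $H$ over each point.

### 3.3 THE FLOOR: ANY NUMBER OF HEADS

**Theorem 3.3 (A nonparametric rate for linear maps).** *Every attention layer, even one with discontinuous scores, satisfies*
$$R_T(\mathcal W_{\rm lin})\ \ge\ c\,\big(T/L^9\big)^{\frac{d-1}{d+1}} .$$

For fixed $H$ we have $L=O(\log T)$ with no condition on the gates. For $G\le\mathrm{poly}(T)$ we have $L=O(\log T)$ with no condition on $H$. In either case, the regret is at least $T/\mathrm{polylog}(T)$ when $d\ge\log_2T$.

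The proof integrates Proposition 3.1(d). A matrix that nearly commutes with multiplication by $f$ also nearly commutes with multiplication by $e^{\mathrm i\theta f}$, for $\theta$ up to about $\sqrt{T/R}$. The layer thus has about $(T/R)^{(d-1)/2}$ degrees of freedom, and each costs constant regret.

## 4 A REGRET-DERIVED ATTENTION LAYER

The lower bounds suggest sharing profiles by design. Let $\phi_1,\dots,\phi_N$ be a continuous partition of unity on $X$. Give each *slot* $j$ a weighted running mean, and predict
$$\hat v_t=\sum_j\phi_j(k_t)\,\frac{\sum_{s<t}\phi_j(k_s)v_s}{\sum_{s<t}\phi_j(k_s)}.\tag{1}$$
The influence $\sum_j\phi_j(x)\phi_j(z)/\langle\phi_j,\mu\rangle$ is symmetric. Slots that never overlap can share a head, so one head is needed for each color in a coloring of the slots.

**Theorem 4.1 (Enough heads).**

*(a) If $H\ge d$, then $V_T(H,\mathcal W_{\rm lin})\le Cd\,T^{\frac{d-1}{d+1}}(\ln T)^{\frac2{d+1}}$.*

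*(b) If $H>\dim X$, then $V_T(H,\mathcal F_{\rm Lip})=o(T)$.*

*Both bounds are attained by dot-product heads with continuous two-dimensional query and key maps and continuous nonnegative gates.*

**Corollary 4.2 (The regret of attention).** *For fixed $d\ge2$ and $H\ge1$,*
$$V_T(H,\mathcal W_{\rm lin})=\begin{cases}\Theta(T),&H<d,\\ \tilde\Theta\big(T^{(d-1)/(d+1)}\big),&H\ge d.\end{cases}$$
*On any compact metric space, $V_T(H,\mathcal F_{\rm Lip})=o(T)$ if and only if $H>\dim X$.*

The corollary combines Theorems 3.2, 3.3 and 4.1 with the fact that the zero layer has regret at most $T$.

**Remark 4.3 (State and comparator class).** For $d\ge4$ and fixed $H$, the delta rule has polynomially smaller worst-case regret than every $H$-head layer. This is consistent with the recall guarantee of Anonymous (2027), which assumes separated keys and consistent values. A growing cache provides recall. Competing with a comparator on every stream also depends on how the cache is read.

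## 5 RELATED WORK

**Attention as regression.** The regret protocol is that of Anonymous (2027), which builds on the test-time regression view of Wang et al. (2026). Local averaging is consistent on i.i.d. data (Stone, 1977), and Zuo et al. (2025) compare softmax with linear and locally linear layers in that setting. Cui et al. (2024) and He et al. (2025) show that two heads improve on one for Gaussian regression prompts, and the latter obtain a parametric rate. Those results fix the distribution of the keys. We know of no earlier determination of the worst-case regret of softmax attention.

**Counting heads.** Hsu & Xu (2026) and Rajaraman et al. (2026) bound the number of heads needed for Boolean functions. Clearing softmax denominators to obtain a low-degree polynomial is a familiar step in such arguments, and we use it too. Our threshold comes from comparing poles across different queries.

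**Online learning and symmetry.** Reciprocity has precedents in the symmetry condition for admissible linear estimators (Cohen, 1966), in dissipative systems (Willems, 1972), and in the integrability condition of Hart & Mas-Colell (2001). Kotłowski et al. (2016) prove linear regret for natural rules in online isotonic regression. Rule (1) combines local learners (Hazan & Megiddo, 2007) with specialist weighting (Freund et al., 1997), and resembles the slot memory of Peng et al. (2022). Colored covers are due to Ostrand (1965). For the rates available to unrestricted nonparametric learners, see Rakhlin & Sridharan (2014) and Liautaud et al. (2025).

## 6 OUTLOOK

The constant $c_H$ comes from a compactness argument, and we have not estimated it. The logarithmic gap in Corollary 4.2 also remains. The main open question concerns position: our proof of reciprocity uses the fact that the layer ignores the order of past tokens. It would be useful to know whether a positional encoding can lower the head threshold or improve the exponent.

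## A PROOFS

### A.1 PROOF OF PROPOSITION 2.2

Let $e_0,\dots,e_{32}$ be orthonormal. Present the pair $(e_0,1)$ for $T/2$ rounds. Then cycle through the 64 keys $\cos\theta\,e_0\pm\sin\theta\,e_j$, $1\le j\le32$.

Scale the weights so that an identical key has weight $1$. Each of the 64 keys gives weight $\kappa=e^{(\cos\theta-1)/\tau}$ to $e_0$, and weight at most $\kappa^{1+\cos\theta}$ to each of the other 63. After $s$ rounds of the second phase, the share of attention on $e_0$ is at least
$$\frac{\kappa T/2}{\kappa T/2+s\,(1/64+\kappa^{1+\cos\theta})}.$$

If $e^{-1/\tau}\le1/64$, choose $\cos\theta=1-\tau\ln8\ge1/2$, so that $\kappa=1/8$. Use the value $-1$ in the second phase. Since $1/64+8^{-3/2}<1/16$, the share is at least $T/(T+s)$. The loss is at least $\int_0^{T/2}4T^2(T+s)^{-2}ds=4T/3$, while the zero map loses $T$.

Otherwise choose $\theta=\pi/2$, so that $\kappa>1/64$, and use the value $0$. The share is at least $T/(T+4s)$. The loss is at least $\int_0^{T/2}T^2(T+4s)^{-2}ds=T/6$, while the map $\langle e_0,\cdot\rangle$ loses nothing. □

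### A.2 PRELIMINARIES

Values are scalar in A.2–A.5. In A.2–A.3 we assume the hypotheses of Proposition 3.1. Write $|\mu|=\sum_z\mu_z$ and $T_0=\lceil T/2\rceil$. Note that $2^L\ge T$.

For each key $x$, both classes contain a function equal to $1$ at $x$. Repeating the pair $(x,1)$ shows that every layer satisfies
$$1+(T-1)\Big(\sum_hg_h(x)-1\Big)^2\le R_T(\mathcal F).\tag{2}$$
Comparison with the zero map bounds the total loss by $R+T\le2T$. Hence no prediction exceeds $3\sqrt T$ in absolute value. Choosing the signs of the values gives, for every count vector $n$ with $1\le|n|<T$,
$$\sum_z|A_n(x,z)|\le3\sqrt T.\tag{3}$$

**Lemma A.1 (A crude bound).** *The map $\mu\mapsto A_\mu$ is holomorphic near $\mathcal D=\{\mu\in\mathbb C^S:\max_z|\mu_z-1|\le\frac12\}$, and $\sum_z|A_\mu(x,z)|\le2^L$ on $\mathcal D$.*

*Proof.* Rescale the profiles of $x$ so that $\langle\psi_{x,h},\mathbf 1\rangle=1$. On $\mathcal D$ we have $\operatorname{Re}\langle\psi_{x,h},\mu\rangle\ge1/2$. This gives holomorphy and the bound $3G$.

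It remains to treat the case $L\ge3H\log_2T$, in which $4(H+1)(N+1)\le T$. Let $Q(\mu)=\prod_h\langle\psi_{x,h},\mu\rangle$. Then $P(\mu)=Q(\mu)A_\mu(x,z)$ is a polynomial of degree at most $H$. By (3), $|P(\mathbf 1+\beta)|\le3\sqrt T(H+1)^H$ for all multi-indices with $|\beta|\le H$. Newton's forward-difference formula reads
$$P(\mathbf 1+\xi)=\sum_{|\beta|\le H}\Delta^\beta P(\mathbf 1)\prod_{q\in S}\binom{\xi_q}{\beta_q}.$$
It has at most $(N+1)^H$ terms. Each difference is at most $2^H$ times the preceding bound, and each binomial coefficient has modulus at most $1$ when $|\xi_q|\le1$. Since $|Q|\ge2^{-H}$ on $\mathcal D$, the row sum is at most
$$3N\sqrt T\,\big(4(H+1)(N+1)\big)^H\le T^{3H}.\qquad\square$$

**Lemma A.2 (Derivatives).** *Let $\varphi$ be holomorphic near the disc $|\zeta|\le\rho$. Suppose $|\varphi|\le M$ on the disc and $|\varphi|\le m$ on $[-\rho,\rho]$. Then, for every integer $k\ge1$,*
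$$|\varphi'(0)|\le(2k/\rho)(m+2^{-k}M).$$

*Proof.* By Cauchy's estimates, the Taylor polynomial $p$ of degree $k$ is within $2^{-k}M$ of $\varphi$ on $[-\rho/2,\rho/2]$. Apply Bernstein's inequality $|p'(0)|\le(k/a)\max_{[-a,a]}|p|$ (Borwein & Erdélyi, 1995) with $a=\rho/2$. □

### A.3 PROOF OF PROPOSITION 3.1

For a probability vector $p$ on $S$, let $A^{(t)}=\mathbb EA_n$, where $n$ counts $t$ independent draws from $p$. Write $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ for the inner product and norm of $L^2(p)$.

**Lemma A.3 (Rotating values).** *There is a convex combination $\bar A$ of the matrices $A^{(t)}$, $T_0\le t<T$, such that for all $u,w:S\to[-1,1]$ and $f\in\mathcal F$,*
$$\|\bar Au\|_p\le11,\qquad|\langle u,\bar Aw\rangle_p-\langle w,\bar Au\rangle_p|\le100\sqrt{R/T},\qquad\|\bar Af-f\|_p\le5\sqrt{R/T}.$$

*Proof.* Let $\omega=\pm\sqrt{T/R}$. Define complex numbers $b_s$, with running means $m_t=\frac1t\sum_{s\le t}b_s$, by
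$$b_s=\frac1{4|\omega|}\quad(s\le T_0),\qquad b_{t+1}=(1+\mathrm i\omega)m_t\quad(t\ge T_0).$$
For $t\ge T_0$ we have $m_{t+1}=(1+\mathrm i\omega/(t+1))m_t$. Since $\omega^2/T_0\le2$,
$$\frac1{16\omega^2}\le|m_t|^2\le\frac{e^2}{16\omega^2}.$$
As $\omega^2\ge1$, this gives $|b_s|\le1$. It also gives $Z:=\sum_{t=T_0}^{T-1}|m_t|^2\ge R/48$. The weights $\pi_t=|m_t|^2/Z$ are at most $25/T$ and do not depend on the sign of $\omega$. Set $\bar A=\sum_t\pi_tA^{(t)}$.

Draw the keys independently from $p$. Use the complex values $v_s=b_s\chi(k_s)$, where $\chi=(u+\mathrm iw)/\sqrt2$. Their real and imaginary parts are admissible streams, and the layer is linear in the values. Comparing both streams with the zero map gives
$$\sum_t\big(|\hat v_t-v_t|^2-|v_t|^2\big)\le2R.$$
The first $T_0$ terms sum to at least $-R/16$.

The past keys are exchangeable, so $\mathbb E[B_n(x,k_s)\chi(k_s)]=\frac1t(A^{(t)}\chi)(x)$ for each $s\le t$. Hence
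$$\mathbb E[\hat v_{t+1}\mid k_{t+1}=x]=m_t\,(A^{(t)}\chi)(x).$$
By Jensen's inequality, for $t\ge T_0$ the expected term of round $t+1$ is at least
$$|m_t|^2\Big(\|A^{(t)}\chi-(1+\mathrm i\omega)\chi\|_p^2-(1+\omega^2)\|\chi\|_p^2\Big).$$
Sum over $t$, divide by $Z$ and use convexity:
$$\|(\bar A-I)\chi-\mathrm i\omega\chi\|_p^2-(1+\omega^2)\|\chi\|_p^2\le99.$$
Expanding the square and using both signs of $\omega$ gives
$$\|(\bar A-I)\chi\|_p^2+|\omega|\,\big|\langle u,\bar Aw\rangle_p-\langle w,\bar Au\rangle_p\big|\le100.$$
This proves the second claim, and taking $w=u$ proves the first.

For the third, use the values $f(k_s)$. Jensen's inequality gives $\sum_t\|A^{(t)}f-f\|_p^2\le R$. Now apply convexity and $\pi_t\le25/T$. □

*Step 1: removing the expectation.* For a matrix $E$, let $\|E\|$ be the maximum of $\frac1N|u^\top Ew|$ over $u,w\in[-1,1]^S$. Put
$$M(r)=\sup_{\mu\in\mathcal M_r}\|A_\mu\|,\qquad\rho=\frac1{16L},\qquad\sigma=13\sqrt{NL/T}.$$
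The hypothesis on $N$ gives $\sigma\le\rho$ and $33L^2\sigma\le1/2$.

Fix $\mu\in\mathcal M_r$ with $r+2\rho\le1/2$, and apply Lemma A.3 to $p=\mu/|\mu|$. Every $p_z$ is at least $1/(3N)$, so $\|\bar A\|\le33$.

For the counts $n$ of $t\ge T_0$ draws, set $\hat\mu=n|\mu|/t$, so that $A_n=A_{\hat\mu}$. The multiplicative Chernoff bound and a union bound give
$$\Pr\big[\|\hat\mu-\mu\|_\infty>\sigma\big]\le T^{-3}.\tag{4}$$
Let $\mu'\in\mathcal M_{r+\rho}$ and $q\in[-1,1]^S$. Apply Lemma A.2 with $k=L$ to $\zeta\mapsto\frac1Nu^\top A_{\mu'+\zeta q}w$, using Lemma A.1 for the bound on the disc. Its derivative at $0$ is at most $32L^2(M(r+2\rho)+1)$ in absolute value. Integrate from $\mu$ to $\hat\mu$, and use (3) on the exceptional event in (4). This yields
$$\|\bar A-A_\mu\|\le33L^2\sigma\,\big(M(r+2\rho)+1\big).\tag{5}$$
In particular, $M(r)\le33+\frac12(M(r+2\rho)+1)$. Iterating $L$ times from $r=3/8$ gives
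$$M(3/8)\le67+2^{-L}M(1/2)\le68.$$
This proves (a). For $\mu\in\mathcal M_{1/4}$, (5) now gives $\|\bar A-A_\mu\|\le C\sqrt{L^5N/T}$. Since $\gamma_\mu(u,w)=\frac{|\mu|}N\langle u,(A_\mu-I)w\rangle_p$, parts (b) and (c) follow from Lemma A.3.

*Step 2: a softmax identity.* Let $D_q$ denote the derivative at $\zeta=0$ along the curve $\mu_z(1+\zeta q(z))$. The number $(A_\mu w)(x)$ is a gated sum of the means of $w$ under the distributions proportional to $\psi_{x,h}\mu$. Its derivative $D_q$ is the same gated sum of the covariances of $w$ and $q$, which is symmetric in $w$ and $q$. Therefore
$$D_q\gamma(u,w)-D_w\gamma(u,q)=\gamma(qu,w)-\gamma(wu,q).$$
Take $q=f$, and subtract the same identity with $u$ and $w$ exchanged. With $\alpha(u,w)=\gamma(u,w)-\gamma(w,u)$, the result is
$$\gamma(fu,w)-\gamma(u,fw)=\alpha(fw,u)+D_f\alpha(u,w)-D_w\gamma(u,f)+D_u\gamma(w,f).\tag{6}$$

Let $\mu\in\mathcal M_{1/8}$ and $|\zeta|\le1/9$. The curves in (6) stay in $\mathcal D$, and for real $\zeta$ they stay in $\mathcal M_{1/4}$. Each differentiated function is at most $6\cdot2^L$ on the disc by Lemma A.1, and at most $C\eta$ on the real segment by (b) or (c). Since $2^{-L}\le1/T\le\eta$, Lemma A.2 with $k=2L$ bounds each derivative by $CL\eta$. The remaining term is bounded by (b). This proves (d). □

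### A.4 PROOF OF THEOREM 3.2

**Lemma A.4 (Shared profiles).** *For every $H$ and $\delta\in(0,1)$ there is $c(H,\delta)>0$ with the following property. If an $H$-head layer has $R_T(\mathcal F)\le c(H,\delta)T$, then each key $x$ has a profile $\psi\in\{\psi_{x,1},\dots,\psi_{x,H}\}$ such that every $z$ with $\psi(z)\ge1/2$ satisfies*

*(i) $\operatorname{dist}(x,z)\le\delta$, and*

*(ii) $\|\psi_{z,h}-\psi\|_\infty\le\delta$ for some $h$.*

*Proof.* Suppose not. Then there is a sequence of layers, horizons and key spaces with $R_T(\mathcal F)/T\to0$. Each has a key $x$ and keys $z_1,\dots,z_H$ such that $\psi_{x,h}(z_h)\ge1/2$ and $z_h$ violates (i) or (ii) for $\psi_{x,h}$. Necessarily $z_h\ne x$. By (2), $T\to\infty$ and $\sum_hg_h(x)\to1$. We suppress the sequence index and pass to subsequences freely.

*Step 1: a finite limit.* List the $H(H+1)$ profiles of $x,z_1,\dots,z_H$. Let $S$ consist of these keys, a maximizer of each listed profile, and a maximizer of $|\psi-\psi'|$ for each listed pair. The size of $S$ is bounded in terms of $H$. We may therefore identify $S$ with a fixed index set in which $x,z_1,\dots,z_H$ have fixed indices.

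For every $q\in S$, restrict the profiles of $q$ to $S$ and rescale them to have maximum $1$ there. The listed profiles need no rescaling. We may assume that all these vectors converge, and we call their limits the *limit profiles*.

Write $B_\mu(q,z)=P_{qz}(\mu)/Q_q(\mu)$, where $Q_q=\prod_h\langle\psi_{q,h},\mu\rangle$ and $\deg P_{qz}\le H-1$. Since $L\le\lceil3H\log_2T\rceil$, Proposition 3.1 eventually applies, with $\eta\to0$. By part (a), the polynomials $P_{qz}$ are uniformly bounded on the box $\mathcal M_{1/4}$. Their coefficients are thus bounded, and we may assume that they converge.

It follows that $B$ converges to a matrix $B^\infty=P^\infty/Q^\infty$ of rational functions. The convergence is locally uniform in $\mathbb C^S$ away from the hyperplanes $\langle\psi,\mu\rangle=0$ of the limit profiles. By part (b), $B^\infty$ is symmetric on the box, hence symmetric as a matrix of rational functions.

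*Step 2: a pole survives.* Group the heads of $x$ by their limit profiles. Along a subsequence, one group $J$ has $|\sum_{h\in J}g_h(x)|\ge1/(2H)$. Let $\psi$ be its limit profile. Fix $h_0\in J$ and put $z=z_{h_0}$, so that $\psi(z)\ge1/2$.

Distinct limit profiles are nonnegative with maximum $1$, so they define distinct hyperplanes. Choose $a\in\mathbb R^S$ on the hyperplane of $\psi$ and on none of the others. Choose $r>0$ so small that the disc $\{a+\zeta e_z:|\zeta|\le r\}$ meets none of the others. Far along the sequence, the terms of
$$B_{a+\zeta e_z}(x,z)=\sum_hg_h(x)\frac{\psi_{x,h}(z)}{\langle\psi_{x,h},a\rangle+\zeta\,\psi_{x,h}(z)}$$
that have a pole in the disc are exactly those with $h\in J$. Their residues are $g_h(x)$. Uniform convergence on the boundary circle gives
$$\Big|\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}B^\infty_{a+\zeta e_z}(x,z)\,d\zeta\Big|\ge\frac1{2H}.\tag{7}$$

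*Step 3: the contradiction.* By symmetry, (7) also holds for $B^\infty(z,x)$. So $Q_z^\infty$ vanishes in the disc, which means that $\psi$ is a limit profile of $z$. Thus $\psi_{z,h}-\psi_{x,h_0}\to0$ on $S$ for some $h$. The set $S$ contains a maximizer of the absolute difference, so (ii) eventually holds.

Hence (i) must fail. In either class there is then an $f$ with $|f(x)-f(z)|>\delta$. We may assume that $f$ converges on $S$ to some $f^\infty$. Identity (6) passes to the limit, because derivatives converge under locally uniform convergence of holomorphic functions. In the limit, $\alpha$ and $\gamma(\cdot,f^\infty)$ vanish on the box by parts (b) and (c). So the right side of (6) vanishes in the interior of the box. Taking $u$ and $w$ to be the indicators of $x$ and $z$ gives
$$\big(f^\infty(x)-f^\infty(z)\big)\,B^\infty_\mu(x,z)=0.$$
Thus $B^\infty(x,z)\equiv0$, contradicting (7). □

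**Lemma A.5 (A cover).** *Let $\delta<1/(8H)$ and $R_T(\mathcal F)\le c(H,\delta)T$. Then $X$ has a finite open cover $(U_j)$ in which each point lies in at most $H$ sets, and each $U_j$ lies within distance $2\delta$ of a point $z_j\in X$.*

*Proof.* For each key choose a profile as in Lemma A.4, and call it the key's *home*. Call two homes equivalent if a finite chain of homes joins them with consecutive sup-distances below $2\delta$. The open $\delta$-neighborhoods $\mathcal O_j\subset C(X)$ of the equivalence classes are pairwise disjoint. In class $j$, choose a home $\psi_j$ and a point $z_j$ with $\psi_j(z_j)=1$.

We claim that every home in class $j$ is within $1/2$ of $\psi_j$. Any home $\psi$ within that distance has $\psi(z_j)\ge1/2$. By (ii), $\|\psi-\psi_j\|_\infty$ is then within $\delta$ of one of the $H$ numbers $r_h=\|\psi_{z_j,h}-\psi_j\|_\infty$.

Suppose a chain from $\psi_j$ reaches distance greater than $1/2$. For each $r\in[0,1/2]$, consider the home just before the chain first exceeds distance $r$. Its distance from $\psi_j$ lies in $(r-2\delta,r]$. The intervals $[r_h-\delta,r_h+3\delta]$ therefore cover $[0,1/2]$. This contradicts $4H\delta<1/2$ and proves the claim.

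Now define
$$U_j=\{x:\ \operatorname{dist}(x,z_j)<2\delta\ \text{ and }\ \psi_{x,h}\in\mathcal O_j\text{ for some }h\}.$$
The scores are continuous and $X$ is compact, so $x\mapsto\psi_{x,h}$ is continuous into $C(X)$. Hence $U_j$ is open. Each key lies in at most $H$ of these sets, because the $\mathcal O_j$ are disjoint. If the home $\psi$ of $x$ is in class $j$, then $\psi(z_j)\ge1/2$ by the claim, and (i) gives $x\in U_j$. Take a finite subcover. □

*Proof of Theorem 3.2.* Part (b) follows from Lemma A.5 and the definition of $\dim X$, by taking $\delta$ small enough.

For (a), set $\delta=1/(9H)$ and $c_H=c(H,\delta)$. Suppose a layer has regret at most $c_HT$. Take a partition of unity $(\phi_j)$ subordinate to the cover in Lemma A.5, and put $F(x)=\sum_j\phi_j(x)z_j$. Then $\|F(x)-x\|<1$. So $F/\|F\|$ is homotopic to the identity of the sphere and is therefore onto. Its image lies in finitely many linear subspaces of dimension at most $H$. Hence $H\ge d$. □

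### A.5 PROOF OF THEOREM 3.3

Sections A.2 and A.3 use the scores only on finite sets, so they do not require continuity. Let
$$N=\big\lfloor(c_1T/L^9)^{(d-1)/(d+1)}\big\rfloor$$
for a small absolute constant $c_1\le10^{-6}$. If $N<2$, the theorem follows from (2). Otherwise we show that the regret is at least $N/8$. We may assume that it is at most $N$. Proposition 3.1 then applies to any $N$ keys with $R=N$ and $\eta\le2\sqrt{L^5N/T}$.

*Step 1: a grid.* Put $\ell=\min\{d-1,\lceil\log_2N\rceil\}$ and $m=\lceil N^{1/\ell}\rceil$. Then $\ell\le L$ and $m\le2N^{1/(d-1)}$. Choose $N$ distinct points $j\in\{0,\dots,m-1\}^\ell$. For each, take a unit key whose first $\ell$ coordinates are $j/(m\sqrt\ell)$. These keys form $S$.

For $\xi\in\{0,\dots,m-1\}^\ell$, the character $\chi_\xi=e^{2\pi\mathrm i\langle\xi,j\rangle/m}$ equals $e^{\mathrm i\theta f}$ on $S$ for some $f\in\mathcal W_{\rm lin}$ and $0\le\theta\le2\pi\ell m$.

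*Step 2: the diagonal is close to one.* Fix $\mu\in\mathcal M_{1/8}$ and $a:S\to[-1,1]$. Extend $\gamma_\mu$ bilinearly to complex functions. Applying Proposition 3.1(d) to real and imaginary parts gives, for real $\theta$,
$$\Big|\frac{d}{d\theta}\gamma_\mu\big(ae^{-\mathrm i\theta f},e^{\mathrm i\theta f}\big)\Big|\le CL\eta.$$
At $\theta=0$, (2) gives $|\gamma_\mu(a,1)|\le C\eta$. Hence, for every $\xi$,
$$|\gamma_\mu(a\bar\chi_\xi,\chi_\xi)|\le C\ell mL\eta\le C\sqrt{L^9N^{(d+1)/(d-1)}/T}\le C\sqrt{c_1}.$$
By orthogonality of characters, the average of $\gamma_\mu(a\bar\chi_\xi,\chi_\xi)$ over $\xi$ is $\frac1N\sum_x\mu_xa(x)(A_\mu(x,x)-1)$. Choose $a(x)$ to be the sign of $A_\mu(x,x)-1$. For small enough $c_1$ we obtain
$$\sum_{x\in S}|A_\mu(x,x)-1|\le N/50\qquad\text{for all }\mu\in\mathcal M_{1/8}.\tag{8}$$

*Step 3: the diagonal costs regret.* Draw the keys independently and uniformly from $S$. Draw an independent uniform sign $\epsilon_x$ for each $x\in S$. Use the value $0$ in the first $T_0$ rounds. After that, give successive visits to $x$ the values $\epsilon_x,-\epsilon_x,\epsilon_x,\dots$. The regret against the zero map is at least $\sum_{t=T_0}^{T-1}(-2v_{t+1}\hat v_{t+1})$.

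Let $n$ count the first $t$ keys. Let $O_t$ be the set of keys visited an odd number of times in rounds $T_0+1,\dots,t$. Then $\hat v_{t+1}=\sum_{z\in O_t}B_n(k_{t+1},z)\epsilon_z$. Averaging over the signs and over $k_{t+1}$ gives
$$\mathbb E[-2v_{t+1}\hat v_{t+1}\mid k_1,\dots,k_t]=\frac2N\sum_{x\in O_t}\frac{A_n(x,x)}{n_x}.\tag{9}$$
By (4), $nN/t\in\mathcal M_{1/8}$ except with probability $T^{-3}$. On this event, (8) bounds (9) below by
$$\frac2t\Big(\frac89|O_t|-\frac87\cdot\frac N{50}\Big)\ge\frac1T\Big(|O_t|-\frac N{10}\Big).$$
On the exceptional event, (3) bounds (9) below by $-6\sqrt T$.

Finally, $\mathbb E|O_t|=\frac N2\big(1-(1-2/N)^{t-T_0}\big)$, so
$$\sum_t\mathbb E|O_t|\ge\frac N2\Big(T-T_0-\frac N2\Big)\ge\frac{NT}5.$$
The expected regret is therefore at least $N/5-N/20-7T^{-3/2}\ge N/8$. □

### A.6 PROOF OF THEOREM 4.1

**Lemma A.6 (Colored slots).** *Let $\phi_1,\dots,\phi_N$ be a continuous partition of unity on $X$. Suppose the indices are colored with $H$ colors so that $\phi_i\phi_j=0$ for distinct $i,j$ of the same color. Then some $H$-head layer of the form stated in Theorem 4.1 satisfies, for all streams and all vectors $b_1,\dots,b_N$,*
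$$\sum_t\|\hat v_t-v_t\|^2\le\sum_t\sum_j\phi_j(k_t)\|b_j-v_t\|^2+N(13+4\ln T).$$

*Proof.* Fix a small $\varepsilon>0$. Let $g_h$ be the sum of the $\phi_j$ of color $h$. The closed sets $\{\phi_j\ge\varepsilon\}$ of that color are disjoint. By Tietze's theorem, some continuous $p_h:X\to\mathbb R$ equals $j$ on the set with index $j$. Put
$$\lambda_h(x,z)=\ln\big(g_h(z)+\varepsilon\big)-\ln(1/\varepsilon)\,\big(p_h(x)-p_h(z)\big)^2.$$
After dropping the term that depends only on $x$, this is a dot product in $\mathbb R^2$.

Let $j$ have color $h$, and suppose $\phi_j(x)\ge\varepsilon$. Then
$$|e^{\lambda_h(x,z)}-\phi_j(z)|\le2\varepsilon\qquad\text{for all }z.\tag{10}$$
Indeed, the difference is $\varepsilon$ if $\phi_j(z)\ge\varepsilon$. Otherwise either $g_h(z)<\varepsilon$ or $|p_h(z)-j|\ge1$, and both terms lie in $[0,2\varepsilon]$.

Let $o_{j,t}$ be the output in round $t$ of the head that has the color of $j$, with $o_{j,1}=0$. Then $\hat v_t=\sum_j\phi_j(k_t)o_{j,t}$. By convexity, the loss in round $t$ is at most $\sum_j\phi_j(k_t)\|o_{j,t}-v_t\|^2$.

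Fix $j$. Write $a_t=\phi_j(k_t)$ and $n_t=\sum_{s\le t}a_s$. Let $\bar v_t=\sum_{s\le t}a_sv_s/n_t$, with $\bar v_t=0$ if $n_t=0$. Rounds with $a_t<\varepsilon$ or $n_{t-1}<1$ have total weight at most $\varepsilon T+2$, and each has loss at most $4$. In all other rounds, (10) gives $\|o_{j,t}-\bar v_{t-1}\|\le4\varepsilon T$. For small enough $\varepsilon$, therefore,
$$\sum_ta_t\|o_{j,t}-v_t\|^2\le\sum_ta_t\|\bar v_{t-1}-v_t\|^2+9.$$
In a round with $a_t>0$, the quantity $\min_b\sum_{s\le t}a_s\|b-v_s\|^2$ increases by exactly $(a_t-a_t^2/n_t)\|\bar v_{t-1}-v_t\|^2$. So the weighted loss of the running mean exceeds that of $b_j$ by at most
$$4\sum_{t:\,a_t>0}\frac{a_t^2}{n_t}\le4\sum_t\frac{a_t}{\max\{1,n_t\}}\le4(1+\ln T).$$
Summing over $j$ proves the lemma. □

For a comparator $f$, a key $x$ and $\|v\|\le1$, expanding the square gives
$$\sum_j\phi_j(x)\|b_j-v\|^2-\|f(x)-v\|^2\le\sum_j\phi_j(x)\|b_j-f(x)\|^2+4\Big\|\sum_j\phi_j(x)b_j-f(x)\Big\|.\tag{11}$$

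**(a) The sphere.** Cut each facet of $[-1,1]^d$ into $m^{d-1}$ equal cubes and take the barycentric subdivision. Its vertices $y_j$ are the centers of the faces of the small cubes, so there are $N\le2d(2m+1)^{d-1}$ of them. Color each vertex by the dimension of its face. This uses $d$ colors, and two vertices of one color never share a simplex. Let $\phi_j(x)$ be the barycentric coordinates of $\tilde x=x/\|x\|_\infty$.

Put $\Pi(y)=y/\|y\|$ and $\delta=2\sqrt d/m$. Where $\|y\|\ge1$, the first and second derivatives of $\Pi$ along a unit vector have norm at most $1$ and $2$, respectively. If $\phi_j(x)>0$, the segment from $\tilde x$ to $y_j$ lies in one small cube and has length at most $\delta$. Also $\sum_j\phi_j(x)(y_j-\tilde x)=0$. Taylor's formula gives
$$\|\Pi(y_j)-x\|\le\delta\ \text{ when }\phi_j(x)>0,\qquad\Big\|\sum_j\phi_j(x)\Pi(y_j)-x\Big\|\le\delta^2.$$
For $f(x)=Wx$, take $b_j=W\Pi(y_j)$. Lemma A.6 and (11) bound the regret by $5\delta^2T+N(13+4\ln T)$.

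Let $K=(T/\ln T)^{1/(d+1)}$. If $K\ge3$, choose $m=\lfloor(K-1)/2\rfloor\ge K/5$. The regret is then at most $CdT/K^2$, which is the stated bound. If $K<3$, the zero layer already has regret at most $T\le9T/K^2$. Any extra heads receive gate zero.

**(b) General key spaces.** We use Ostrand's theorem (1965): if $X$ is compact metric and $\dim X<H$, then for every $\delta>0$ it has a finite open cover by sets of diameter at most $\delta$ that splits into $H$ families of pairwise disjoint sets.

Take a partition of unity subordinate to such a cover, with $N_\delta$ members. Let $b_j$ be the value of $f$ at a point of the $j$th set. Lemma A.6 and (11) give
$$V_T(H,\mathcal F_{\rm Lip})\le(\delta^2+4\delta)T+N_\delta(13+4\ln T).$$
Divide by $T$, let $T\to\infty$, and then let $\delta\to0$. □
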